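# Sharp Limits of Lifted Mixed Monotone Embeddings for Implicit Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed monotone contracting approach bounds the equilibria of an implicit neural network with $n$ neurons by means of an embedded network of dimension $2n$. For a typical dense weight matrix of spectral norm $\gamma$, it applies only when $\gamma=O(n^{-1/2})$. We determine how far this range can be extended by embeddings of higher dimension, which propagate polytopes instead of boxes. Dimension $4n$ suffices for every network with $\gamma<n^{-1/4}$, and the exponent $1/4$ is optimal: for Gaussian ReLU networks, the least dimension $m$ of a contracting embedding satisfies $\log m=\Theta(\log n+\gamma^4n)$. With fewer than $\exp(c\gamma^4n)$ prescribed facet directions, the equilibria of almost all activation patterns have no small invariant polytope. We also construct a weight-tied network for which the same threshold holds when the directions are chosen anew for every input and every layer.

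## I. Introduction

An implicit neural network (INN) defines its hidden state by a fixed-point equation $z=\sigma(Wz+Ux+b)$. Davydov, Jafarpour, Abate, Bullo, and Coogan [1], extending [2], bound this state over a box of inputs by solving a second, embedded network. Their construction requires a diagonally weighted $\ell_\infty$-matrix measure of $W$ to be less than one. For a random dense matrix, this forces $\|W\|_2=O(n^{-1/2})$. The INN itself is well-posed whenever $\|W\|_2<1$, and under weaker Euclidean conditions as well [3], [4].

*Problem statement and motivation:* We ask how much of the gap between $n^{-1/2}$ and $1$ can be closed by a larger embedded network.

The established way to enlarge an embedding is to track bounds on additional linear functions of the state. This idea underlies template polyhedra [5], redundant state variables [6], lifted embedding systems [7], and monotonicity on polyhedral cones [8]. With enough linear functions it always succeeds, because stable linear inclusions have polyhedral Lyapunov functions [9]. If $\|W\|_2\le\gamma$ is small, replacing the Euclidean ball by a polytope within a factor $1/\gamma$ takes $n\exp(O(1+\gamma^2n))$ facets. At polynomial size, this improves on [1] only by a logarithmic factor.

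The closest lower bounds that we know concern other obstructions. Ahmadi and Jungers [10] show that stable switched systems of fixed dimension can require arbitrarily many facets, using systems close to instability. For feedforward networks, Mao et al. [11] quantify the looseness of boxes at random initialization. Mao, Zhang, and Vechev [12] show that even exact layerwise convex hulls lose precision. These results do not bound the number of facets needed by a strongly contracting network.

*Contributions:* First, we show that tracking $Wz$ together with $z$ extends the range from $n^{-1/2}$ to $n^{-1/4}$. More generally, dimension $n\exp(O(1+\gamma^4n))$ suffices for every network with $\|W\|_2\le\gamma\le1/2$ (Theorem 4.1).

Second, our main result is a matching lower bound for Gaussian weights (Theorem 5.2). It allows any step size, any facet directions computed from the weights, and unlimited computation inside the embedded network. For such weights, the resulting picture is as follows.

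| Gain $\gamma$ | Dimension of a contracting embedding |
|---|---|
| $\gamma<n^{-1/2}$ | $2n$ suffices [1] |
| $\gamma<n^{-1/4}$ | $4n$ suffices |
| $\gamma=O((\log n/n)^{1/4})$ | polynomial, and only in this range |
| $\gamma=n^{-1/4+\delta}$, $0<\delta<1/4$ | $\exp(\Theta(n^{4\delta}))$ |

Third, we construct a weight-tied network on which every layerwise propagation of polytopes with $m$ facets expands at a rate of order $\gamma(n/\log m)^{1/4}$ per layer (Theorem 6.1). Here the facets may depend on the input and on the layer. This rate is also optimal.

## II. Mathematical Preliminary

Let $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=1$. For $S,T\subseteq[n]$, we write $\Pi_S$ for the coordinate projection, $z_S$ for a subvector, and $A_{ST}$ for a submatrix. We identify $\mathbb R^S$ with the range of $\Pi_S$. The $j$th row of $R$ is $R_j$, and its restriction to $S$ is $R_{j,S}$. For $\eta>0$, let $\|w\|_{\infty,[\eta]^{-1}}=\max_j|w_j|/\eta_j$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

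The matrix measure of a norm is $\mu(M)=\lim_{h\downarrow0}(\|I+hM\|-1)/h$. It satisfies $\mu(M)\le\|M\|$ and, for $a\in\mathbb R$ and $\tau\ge0$,
$$\mu(aI+\tau M)=a+\tau\mu(M),\qquad \|(I-\tau M)z\|\ge(1-\tau\mu(M))\|z\|.\tag{2.1}$$
Moreover, $\mu(M)\le0$ if $\|e^{tM}\|\le1$ for all $t\ge0$; see [13].

We use five standard facts. Here $s$ is uniform on $\{\pm1\}^k$ and $t>0$. Fact (F2) is Talagrand's inequality [14]. The others are in [15], [16], [17].

- **(F1)** $\Pr(\phi^\top s>t\|\phi\|_2)\le e^{-t^2/2}$ for every $\phi\in\mathbb R^k$.
- **(F2)** If $E\subseteq\{\pm1\}^k$ has probability at least $1/2$, then the Euclidean distance from $s$ to $\operatorname{conv}E$ exceeds $t$ with probability at most $2e^{-t^2/16}$.
- **(F3)** A standard Gaussian $G\in\mathbb R^{k\times d}$ satisfies $\Pr(\|G\|_2>\sqrt k+\sqrt d+t)\le e^{-t^2/2}$.
- **(F4)** For a standard Gaussian vector $g$ and a square matrix $B$,
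$$\Pr(|g^\top Bg-\operatorname{tr}B|>t)\le2\exp\big(-c_0\min\{t^2/\|B\|_F^2,\ t/\|B\|_2\}\big).$$
- **(F5)** The unit sphere of $\mathbb R^d$ has a $\delta$-net of size at most $(1+2/\delta)^d$. For $\delta=1/4$, we have $\|B\|_2\le2\max p^\top Bq$, with $p,q$ ranging over the net.

We also need the following known Gaussian form of Kashin's theorem [18], whose short proof we include. Throughout, $\kappa=10^{-6}$.

**Lemma 2.1 (Spread subspaces).** *Let $G\in\mathbb R^{k\times d}$ be standard Gaussian with $d\le2k/3$. With probability at least $1-2e^{-k/2}$, we have $\|G\|_2\le3\sqrt k$ and $\|Ga\|_1\ge\kappa k\|a\|_2$ for all $a$.*

*Proof.* For a unit vector $a$, bounding the Gaussian density on an $\ell_1$-ball gives
$$\Pr(\|Ga\|_1\le4\kappa k)\le(2\pi)^{-k/2}(8\kappa k)^k/k!\le(9\kappa)^k.$$
A union bound over a $\kappa$-net costs a factor at most $(3/\kappa)^{2k/3}$, and the product is at most $e^{-k}$. By (F3), $\|G\|_2\le3\sqrt k$ except with probability $e^{-k/2}$. Passing from the net to the sphere then changes $\|Ga\|_1$ by at most $3\kappa k$. ∎

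## III. Lifted Embedded Networks

We study the INN
$$z=\mathsf N(z,x):=\sigma(Wz+Ux+b),\qquad y=Cz,\tag{3.1}$$
where $z\in\mathbb R^n$ and $\sigma$ acts coordinatewise. As in [1], each $\sigma_i$ has difference quotients in $[0,1]$. For $\alpha\in(0,1]$, let $\mathsf N_\alpha(z,x)=(1-\alpha)z+\alpha\mathsf N(z,x)$. If $\|W\|_2<1$, both the iteration of $\mathsf N_\alpha$ and the flow $\dot z=-z+\mathsf N(z,x)$ converge to the unique equilibrium $z^*(x)$.

A *template* is a matrix $R\in\mathbb R^{m\times n}$ such that $P(w)=\{z:Rz\le w\}$ is bounded for every $w$. In particular, $R$ has rank $n$, $m>n$, and $P(Rz)=\{z\}$.

**Definition 3.1 (Lifted embedded network).** An *embedded network of dimension $m$* consists of a template $R\in\mathbb R^{m\times n}$, a step size $\alpha\in(0,1]$, and a map $\mathsf G_X:\mathbb R^m\to\mathbb R^m$ for each input box $X$, such that

(i) if $z\in P(w)$ and $x\in X$, then $\mathsf N_\alpha(z,x)\in P(\mathsf G_X(w))$.

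It is *contracting* if, in addition,

(ii) $\mathsf G_{\{x\}}(Rz)=R\,\mathsf N_\alpha(z,x)$ for all $z,x$;

(iii) for some $\eta>0$, every $\mathsf G_X$ is a contraction in $\|\cdot\|_{\infty,[\eta]^{-1}}$.

It is *monotone* if $w\le w'$ implies $\mathsf G_X(w)\le\mathsf G_X(w')$.

In this language, [1, Theorem 5.1] gives a monotone contracting embedded network with $R=[I;-I]$ and $w=(\overline z,-\underline z)$, under the hypothesis
$$\max_i\Big(W_{ii}+\sum_{j\ne i}\frac{\eta_j}{\eta_i}|W_{ij}|\Big)<1\quad\text{for some }\eta>0.\tag{3.2}$$

Every contracting embedded network yields an inclusion function in the sense of [1]. To see this, let $w^*(X)$ be the fixed point of $\mathsf G_X$. Iterating (i) from $Rz^*(x)$ shows that $z^*(x)\in P(w^*(X))$ for every $x\in X$. By (ii), $P(w^*(\{x\}))=\{z^*(x)\}$. Hence the coordinatewise extrema of $Cz$ over $P(w^*(X))$ enclose the outputs and are exact on single inputs.

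## IV. Reachability Analysis Beyond Diagonal Dominance

In this section, we construct embedded networks from a bound on $\|W\|_2$ alone. Tracking $Wz$ lets us pay the distortion between a polyhedral norm and the Euclidean norm only once every two steps.

**Theorem 4.1 (Two-step embedding).** *Consider the INN (3.1) with $\|W\|_2\le\gamma$, where $\gamma>0$. It has a monotone contracting embedded network with $\alpha=1$, of dimension*

(i) *$4n$, if $\gamma<n^{-1/4}$;*

(ii) *at most $2n\,10^k$, if $k\in[n]$ and $4\lceil n/k\rceil\gamma^4<1$;*

(iii) *at most $20n\,10^{8\gamma^4n}$, if $\gamma\le1/2$.*

*Proof.* Let $Q$ be a matrix whose set of rows is closed under sign changes of coordinates. Suppose that $\nu(z)=\max_jQ_jz$ satisfies
$$\nu(z)\le\|z\|_2\le D\nu(z).$$
Since $\nu(z)=\max_j\sum_i|Q_{ji}||z_i|$, we have $\nu(\Theta z)\le\nu(z)$ for every diagonal $\Theta$ with entries in $[0,1]$. Define
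$$\lambda=\gamma\sqrt D,\qquad R=\begin{bmatrix}Q\\ \lambda^{-1}QW\end{bmatrix},\qquad\|z\|_R=\max_jR_jz=\max\{\nu(z),\lambda^{-1}\nu(Wz)\}.$$
Then
$$\nu(\Theta Wz)\le\nu(Wz)\le\lambda\|z\|_R,\qquad\lambda^{-1}\nu(W\Theta Wz)\le\lambda^{-1}\gamma^2D\nu(z)\le\lambda\|z\|_R.$$
Each difference $\mathsf N(z,x)-\mathsf N(z',x)$ has the form $\Theta W(z-z')$. Therefore
$$\|\mathsf N(z,x)-\mathsf N(z',x)\|_R\le\lambda\|z-z'\|_R.\tag{4.1}$$

We extend $\mathsf N$ to $\mathbb R^m$ by a one-sided version of McShane's formula [19]:
$$\mathsf G_X(w)_j=\sup_{z\in\mathbb R^n,\ x\in X}\Big(R_j\mathsf N(z,x)-\lambda\max_i(R_iz-w_i)\Big).\tag{4.2}$$
By (4.1), its value at $w=Rz'$ is $\max_{x\in X}R_j\mathsf N(z',x)$. This gives property (ii) of Definition 3.1. Each expression inside the supremum is nondecreasing in $w$ and $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Thus $\mathsf G_X$ is finite, monotone, and $\lambda$-Lipschitz. For $z\in P(w)$, the inner maximum is nonpositive, which gives property (i). It remains to choose $Q$ so that $\lambda<1$.

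Regarding part (i), take $Q=[I;-I]$ and $D=\sqrt n$.

Regarding part (ii), divide the coordinates into $\lceil n/k\rceil$ groups of size at most $k$. In each group, take a $1/2$-net of the unit sphere and close it under sign changes. By (F5), this gives at most $10^k$ rows per group. We may take $D=2\sqrt{\lceil n/k\rceil}$, so that $\lambda^4=4\lceil n/k\rceil\gamma^4$.

Regarding part (iii), apply part (ii) with $k=\lfloor8\gamma^4n\rfloor+1\le n$, using $\lceil n/k\rceil\le2n/k$. ∎

**Remark 4.2 (An explicit iteration).** We do not claim that (4.2) can be evaluated efficiently. If monotonicity is not required, there is an inexpensive alternative of dimension $4n$. Track boxes for $z$ and $v=Wz$, and let the subscripts $\mathrm c$ and $\mathrm r$ denote the center and radius vector of a box. Update
$$\overline z^{+}=\sigma(\overline v+Ux_{\mathrm c}+|U|x_{\mathrm r}+b),\qquad\underline z^{+}=\sigma(\underline v+Ux_{\mathrm c}-|U|x_{\mathrm r}+b),$$
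$$\overline v^{+},\underline v^{+}=W\mathsf N(z_{\mathrm c},x_{\mathrm c})\pm\big(\gamma^2\|z_{\mathrm r}\|_2+\gamma\|U\|_2\|x_{\mathrm r}\|_2\big)\mathbf 1.$$
Properties (i) and (ii) of Definition 3.1 are immediate. In $\|\cdot\|_\infty$, the first line is $1$-Lipschitz in the bounds on $v$, and the second is $\gamma^2\sqrt{2n}$-Lipschitz in the bounds on $z$. Giving the bounds on $v$ the weight $\gamma(2n)^{1/4}$ therefore proves (iii) whenever $\gamma<(2n)^{-1/4}$.

## V. Lower Bounds for Implicit Neural Networks

In this section, we show that the dependence on $\gamma^4n$ is optimal for typical weights. Throughout, $A\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries, and $n$ exceeds a sufficiently large absolute constant.

### A. Polyhedral matrix measures

A polytope with few facets that contains a Euclidean ball also contains much longer random vectors. This principle is classical in convex geometry [20], [21]. Two difficulties arise in our setting. The template may depend on $A$, and the same activation pattern acts at every step. We address both by building the random vector from the pattern itself, one block of coordinates at a time.

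**Theorem 5.1 (Matrix measures of principal submatrices).** *There are constants $c_1,c_2,c_3$ such that, with probability at least $1-e^{-c_3n}$, the matrix $A$ has $\|A\|_2\le3$ and the following property. For every template $R$ with $m\le e^{c_3n}$ rows, and for all but a fraction $e^{-c_3n}$ of the sets $S\subseteq[n]$:*

(i) *for every $j\in[m]$, there is $\xi\in\mathbb R^S$ with $\|\xi\|_2\le\sqrt n$ such that*
$$R_{j,S}A_{SS}^2\,\xi\ge c_1\sqrt n\,\|R_{j,S}\|_2,\qquad|R_{k,S}\xi|\le c_2\sqrt{\log m}\,\|R_{k,S}\|_2\quad\text{for all }k\in[m];$$

(ii) *for every $\eta>0$, the matrix measure of the norm $\|z\|=\max_j|R_{j,S}z|/\eta_j$ on $\mathbb R^S$ satisfies*
$$\mu(A_{SS})\ge c_3\,(n/\log m)^{1/4}.$$

*Proof.* Set $\beta=\kappa/480$. Let $L\ge24$ be an integer constant, fixed in Step 1, and set $\zeta=\kappa/(1792L)$. Partition $[n]$ into $L$ blocks of size at most $2n/L$. Let $s$ be uniform on $\{\pm1\}^n$ and independent of $A$, and put $S=\{i:s_i=1\}$. For a block $J$, write $T=S\setminus J$ and $\rho=|T|/n$.

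Regarding part (i), we proceed in three steps.

*Step 1: estimates that do not involve the template.* Call the pair $(A,S)$ *regular* if $\|A\|_2\le3$, $n/3\le|S|\le2n/3$,
$$\|A^\top a\|_1\ge\kappa\sqrt n\,\|a\|_2\quad\text{for all }a\in\mathbb R^S,\tag{5.1}$$
and, for every block $J$,
$$\|A_{JJ}\|_2\le\beta,\qquad\|A_{JT}A_{JT}^\top-\rho I\|_2\le\beta,\qquad\|A_{JT}A_{TT}A_{JT}^\top\|_2\le\beta.\tag{5.2}$$
By (F1), (F3), and Lemma 2.1, the conditions up to and including (5.1) fail with exponentially small probability. By (F3), so does the first bound in (5.2), once $2\sqrt{2/L}\le\beta/2$.

For the other two bounds, condition on $S$ and on $A_{TT}$, with $\|A_{TT}\|_2\le3$. The matrix $\sqrt nA_{JT}$ remains standard Gaussian because $J\cap T=\emptyset$. Let $B$ be $I$ or $A_{TT}$. For unit vectors $p,q\in\mathbb R^J$, the quantity $p^\top A_{JT}BA_{JT}^\top q$ is a Gaussian quadratic form with matrix $(pq^\top\otimes B)/n$. This matrix has spectral norm at most $3/n$, Frobenius norm at most $3/\sqrt n$, and trace $p^\top q\operatorname{tr}B/n$. By (F4) and (F5),
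$$\Pr\Big(\big\|A_{JT}BA_{JT}^\top-\tfrac{\operatorname{tr}B}{n}I\big\|_2>\beta/2\Big)\le2\cdot81^{2n/L}e^{-c_0\beta^2n/144}.$$
Fix $L$ large enough that this is also exponentially small. Finally, $\operatorname{tr}A_{TT}$ is a centered Gaussian of variance at most one. Hence $|\operatorname{tr}A_{TT}|\le\beta n/2$ except with exponentially small probability.

Thus $(A,S)$ is irregular with probability at most $e^{-2c_4n}$ for some constant $c_4$. By Markov's inequality, with probability at least $1-e^{-c_4n}$ over $A$, at most a fraction $e^{-c_4n}$ of the sets $S$ are irregular. Fix such an $A$, which necessarily has $\|A\|_2\le3$. Then fix an arbitrary template $R$. From now on, only $S$ is random.

*Step 2: a test vector for each block.* Fix a row $j$ and a block $J$. Define
$$a=\Pi_SR_j^\top,\qquad u=A^\top a,\qquad\tilde u=A^\top\Pi_Ta.$$
Let $\Sigma$ be diagonal, with $\Sigma_{ii}=\operatorname{sgn}(\tilde u_i)$ for $i\in J$ and $\Sigma_{ii}=0$ otherwise. Set
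$$\Xi=\Pi_TA^\top\Sigma,\qquad\phi=\tfrac\rho2\Sigma\tilde u+\Xi^\top A^\top\Pi_T\tilde u.$$
Then $\|\Xi\|_2\le3$, the vector $\phi$ is supported on $J$, and $\|\phi\|_2\le29\|a\|_2$. Since $\Pi_Ta=\Pi_TR_j^\top$, the objects $\tilde u,\Sigma,\Xi,\phi$ depend on $S$ only through $T$.

Condition on $T$, so that $s_J$ is still uniform. By (F1), except with probability $e^{-\zeta^2n/2}$,
$$\phi^\top s\ge-29\zeta\sqrt n\,\|a\|_2.\tag{5.3}$$

Next, $R_k\Xi s$ is a linear form in $s_J$ whose coefficient vector has norm at most $3\|R_{k,T}\|_2$. Let $t=\sqrt{18\log(4m)}$. By (F1), at least half of the vectors $s_J$ satisfy $|R_k\Xi s|\le t\|R_{k,T}\|_2$ for all $k$. These inequalities persist under convex combinations. By (F2), except with probability $2e^{-\zeta^2n/16}$, some such combination lies within distance $\zeta\sqrt n$ of $s_J$. Its image $\xi^J\in\mathbb R^T$ under $\Xi$ satisfies
$$\|\xi^J-\Xi s\|_2\le3\zeta\sqrt n,\qquad\|\xi^J\|_2\le3\sqrt{|J|},\qquad|R_k\xi^J|\le t\|R_{k,S}\|_2\ \text{ for all }k.\tag{5.4}$$

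Take a union bound over $j$ and $J$. The fraction of sets $S$ for which regularity, (5.3), or (5.4) fails is at most
$$e^{-c_4n}+3mLe^{-\zeta^2n/16}.$$
For sufficiently small $c_3$, this is at most $e^{-c_3n}$.

*Step 3: summing over the blocks.* Fix any remaining $S$ and any row $j$. If $a=0$, take $\xi=0$. Otherwise, by homogeneity, we may assume $\|a\|_2=1$. For each block $J$,
$$a^\top A\Pi_SA\,\Xi s=\tilde u^\top\Pi_{S\cap J}A\,\Xi s+\tilde u^\top\Pi_TA\,\Xi s+a^\top\Pi_JA\Pi_SA\,\Xi s.\tag{5.5}$$

In the last term, split $\Pi_S=\Pi_{S\cap J}+\Pi_T$. Since $\|A\Xi s\|_2\le9\sqrt{|J|}$, the first and third bounds in (5.2) show that this term has absolute value at most $10\beta\sqrt{|J|}\,\|a_J\|_2$.

For the first term, the second bound in (5.2) gives $\|\Pi_JA\Xi s-\rho\Sigma s\|_2\le\beta\sqrt{|J|}$. Moreover, $s_i=1$ exactly when $i\in S$, so
$$\tilde u^\top\Pi_{S\cap J}\Sigma s=\sum_{i\in S\cap J}|\tilde u_i|=\tfrac12\|\tilde u_J\|_1+\tfrac12(\Sigma\tilde u)^\top s.$$
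By the definition of $\phi$, the quantity (5.5) is therefore at least
$$\tfrac\rho2\|\tilde u_J\|_1+\phi^\top s-\beta\sqrt{|J|}\,\big(\|\tilde u_J\|_2+10\|a_J\|_2\big).$$

We have $\rho\ge1/3-2/L\ge1/4$ and $\|u_J-\tilde u_J\|_2=\|A_{JJ}^\top a_J\|_2\le\beta\|a_J\|_2$. By (5.4), replacing $\Xi s$ with $\xi^J$ changes the left side of (5.5) by at most $27\zeta\sqrt n$. Together with (5.3), this gives
$$a^\top A\Pi_SA\,\xi^J\ge\tfrac18\|u_J\|_1-56\zeta\sqrt n-\beta\sqrt{|J|}\,\big(\|u_J\|_2+12\|a_J\|_2\big).$$
Sum over $J$. Using (5.1), the Cauchy–Schwarz inequality, and $\|u\|_2\le3$, we obtain
$$a^\top A\Pi_SA\sum_J\xi^J\ge\Big(\frac\kappa8-56L\zeta-15\beta\Big)\sqrt n=\frac\kappa{16}\sqrt n.$$
By (5.4), the vector $\xi=(3\sqrt L)^{-1}\sum_J\xi^J$ satisfies part (i) with $c_1=\kappa/(48\sqrt L)$ and $c_2=\sqrt{6L}$.

Regarding part (ii), let $M=A_{SS}$ and define $\tau>0$ by
$$\tau^2=\frac{19c_2}{c_1}\sqrt{\frac{\log m}{n}}.$$
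For sufficiently small $c_3$, we have $\tau\le c_1/324<1/6$. Suppose that $\tau\mu(M)\le1/2$. By (2.1), the matrix $B=(I-\tau M)^{-1}$ satisfies $\|B\|\le2$ in the polyhedral norm. Hence $E=(B-I)^2=\tau^2M^2B^2$ satisfies $\|E\|\le9$.

In the Euclidean norm, $\|M\|_2\le3$, $\|B\|_2\le2$, and $\|B-I\|_2\le6\tau$. Therefore
$$\|E-\tau^2M^2\|_2\le9\tau^2\|B-I\|_2\|B+I\|_2\le162\tau^3\le c_1\tau^2/2.$$
Choose $j$ to maximize $\|R_{j,S}\|_2/\eta_j$, and let $\omega>0$ be the maximum. The vector $\xi$ given by part (i) for this row satisfies
$$\|\xi\|\le c_2\sqrt{\log m}\;\omega,\qquad\|E\xi\|\ge R_{j,S}E\xi/\eta_j\ge\tfrac12c_1\tau^2\sqrt n\,\omega=\tfrac{19}2c_2\sqrt{\log m}\;\omega.$$
This contradicts $\|E\|\le9$. Thus $\mu(M)>1/(2\tau)$, which proves part (ii) after decreasing $c_3$ if necessary. ∎

### B. Dimension of embedded networks

We call a set *invariant for the box $X$* if either of the following holds:

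- for some $\alpha\in(0,1]$, it is invariant under $\mathsf N_\alpha(\cdot,x)$ for every $x\in X$;
- it is forward invariant under $\dot z=-z+\mathsf N(z,x)$ for every $x\in X$.

Every fixed point $w$ of an embedded network, contracting or not, gives an invariant polytope $P(w)$.

**Theorem 5.2 (Optimal embedding dimension).** *There is a constant $c$ such that the following holds with probability at least $1-e^{-cn}$ over $A$. Consider the INN (3.1) with $\sigma=\mathrm{ReLU}$ and $W=\gamma A/3$, for any $\gamma\in(0,1)$ and any $U,b$. Then $\|W\|_2\le\gamma$, and:*

(i) *every contracting embedded network has dimension greater than $\exp(c\gamma^4n)$;*

(ii) *if $\gamma\le1/2$, the least dimension $m^*$ of a contracting embedded network, with or without the requirement of monotonicity, satisfies*
$$\log m^*=\Theta(\log n+\gamma^4n).$$

*Moreover, suppose that $U$ has rank $n$, and let $R$ be any template with at most $\exp(c\gamma^4n)$ rows. For all but a fraction $e^{-cn}$ of the sets $S\subseteq[n]$:*

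(iii) *if $v^*=Wz^*(x)+Ux+b$ is positive on $S$ and negative elsewhere, then for every $\epsilon>0$, every nonempty polytope $P(w)$ that is invariant for $[x-\epsilon\mathbf 1,x+\epsilon\mathbf 1]$ has Euclidean diameter at least $\min_i|v_i^*|/\gamma$.*

*Proof.* We may assume $c_3\le1$, and we take $c=c_3^4/100$. We work on the event of Theorem 5.1, and we may assume that $A$ is invertible. Let $R$ be a template with at most $\exp(c\gamma^4n)$ rows. Theorem 5.1(ii) gives
$$\mu(W_{SS})>1\tag{5.6}$$
for every nonexceptional $S$ and every choice of positive weights.

Regarding part (i), suppose that a contracting embedded network has template $R$, and fix one input $x$. By Definition 3.1(ii)–(iii), the map $\mathsf N_\alpha(\cdot,x)$ is a contraction in the norm $\max_j|R_jz|/\eta_j$.

Take a nonexceptional $S$. Since $W$ is invertible, $Wz+Ux+b$ is positive exactly on $S$ for all $z$ in some nonempty open set. There, the Jacobian of $\mathsf N_\alpha$ is $(1-\alpha)I+\alpha\Pi_SW$, so this matrix has norm at most one. Restricting it to the invariant subspace $\mathbb R^S$ and using (2.1) gives $\mu(W_{SS})\le1$. This contradicts (5.6).

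Regarding part (ii), combine part (i), the bound $m^*>n$, and Theorem 4.1(iii).

Regarding part (iii), write $P=P(w)$ and $z^*=z^*(x)$. Since $P$ is nonempty, closed, and invariant, it contains the equilibrium of every input in the box. For small $h\in\mathbb R^S$, the rank assumption gives an input $x'$ in the box with $U(x'-x)=(I-W)h$. Its equilibrium is $z^*+h$, with pre-activation $v^*+h$. Therefore
$$K=\{h\in\mathbb R^S:z^*\pm h\in P\}=\{h\in\mathbb R^S:|R_{j,S}h|\le w_j-R_jz^*\text{ for all }j\}$$
is a neighborhood of zero in $\mathbb R^S$. A slack $w_j-R_jz^*$ can vanish only if $R_{j,S}=0$, in which case we replace it by one. Thus $K$ is the unit ball of a norm covered by (5.6).

Suppose that $P$ has diameter less than $\min_i|v_i^*|/\gamma$. Then $Wz+Ux+b$ has the same signs as $v^*$ throughout $P$. Consequently, $\mathsf N(z,x)=z^*+\Pi_SW(z-z^*)$ on $P$. It follows that $K$ is invariant under $(1-\alpha)I+\alpha W_{SS}$, or under $e^{t(W_{SS}-I)}$ for all $t\ge0$. In either case $\mu(W_{SS})\le1$, contradicting (5.6). ∎

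**Remark 5.3 (Consequences for inclusion functions).**

(i) The infimum over $\eta$ of the left side of (3.2) lies between the least and greatest of the sums $W_{ii}+\sum_{j\ne i}|W_{ij}|$. For the lower bound, consider the index minimizing $\eta_i$. For $W=\gamma A/3$, all these sums are $(1+o(1))(\gamma/3)\sqrt{2n/\pi}$ with high probability. So (3.2) requires $\gamma=O(n^{-1/2})$.

(ii) The proof of part (i) uses a single input. It therefore also covers contracting embeddings whose template is tailored to that input.

(iii) Part (iii) assumes neither contraction nor monotonicity. The true set of equilibria has diameter $O(\epsilon)$, while the lower bound does not depend on $\epsilon$. Every vector $v^*$ occurs, by solving $Ux+b=v^*-W\sigma(v^*)$. Hence the lower bound can be arbitrarily large.

## VI. Weight-Tied Networks and Adaptive Templates

The comparison in [1, Section VI] also views an INN as the limit of the weight-tied feedforward network $z^{t+1}=\mathsf N(z^t,x)$. In that setting, a verifier may choose new facet directions at every layer. We show that this freedom does not improve the worst-case threshold.

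**Theorem 6.1 (Expansion of polytope bounds).** *There is a constant $c_5$ with the following property. For every $n$ divisible by $16$ and every $\gamma\in(0,1)$, there is an INN with $\|W\|_2\le\gamma$, input dimension $d=n/4$, identity activation on its first $d$ neurons, and ReLU on the others, such that the following statements hold for $X=[-\epsilon,\epsilon]^d$ and every $\epsilon>0$:*

(i) *starting from $z^0=0$, every $x\in X$ gives $\|z^t\|_2\le\epsilon\sqrt d/(1-\gamma)$ for all $t$;*

(ii) *let $K_0\ni0,K_1,K_2,\dots$ be intersections of at most $m\ge2$ closed half-spaces each, with $\mathsf N(K_t\times X)\subseteq K_{t+1}$. Then $K_{2t+1}$ contains every point $(p,0)$ with $p\in\mathbb R^d$ and*
$$\|p\|_2\le\epsilon\Big(c_5\,\gamma^2\sqrt{n/\log m}\Big)^t;$$

(iii) *no nonempty bounded intersection of fewer than $\exp(c_5^2\gamma^4n)$ closed half-spaces is invariant under all the maps $\mathsf N(\cdot,x)$, $x\in X$.*

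*Proof.* Divide $[d]$ into groups of four. Let $\mathcal E$ be the set of pairs $i<j$ in a common group, so that $k=|\mathcal E|=3d/2$. Choose $G\in\mathbb R^{k\times d}$ satisfying the conclusions of Lemma 2.1, with rows indexed by $\mathcal E$. Define $B^\pm\in\mathbb R^{k\times d}$ by $(B^\pm p)_{ij}=p_i\pm p_j$. For $z=(p,q^+,q^-)\in\mathbb R^{d+2k}=\mathbb R^n$, set
$$\mathsf N(z,x)=\Big(\frac{\gamma}{5\sqrt k}G^\top(q^+-q^-)+x,\ \ \mathrm{ReLU}\big(\tfrac\gamma3B^+p\big),\ \ \mathrm{ReLU}\big(\tfrac\gamma3B^-p\big)\Big).$$
We have $\|B^+p\|_2^2+\|B^-p\|_2^2=6\|p\|_2^2$ and $\sqrt2\|G\|_2\le5\sqrt k$. Since $W$ is block antidiagonal, $\|W\|_2\le\gamma$.

Regarding part (i), use $\|z^{t+1}\|_2\le\gamma\|z^t\|_2+\|x\|_2$.

Regarding part (ii), two steps with input zero send $(p,0)$ to $(F(p),0)$, where
$$F(p)=\frac{\gamma^2}{15\sqrt k}G^\top\big(\mathrm{ReLU}(B^+p)-\mathrm{ReLU}(B^-p)\big).$$
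The map $F$ is positively homogeneous, and $\|F(p)\|_2\le\gamma^2\|p\|_2$. Let $H_t=\{p:(p,0)\in K_t\}$. Then $H_1\supseteq X$ and $F(H_t)\subseteq H_{t+2}$. Suppose that $H_t$ contains the centered Euclidean ball of radius $r$.

Fix a unit vector $a\in\mathbb R^d$. In each group, select a pair $ij$ that maximizes $|(Ga)_{ij}|$. Using independent uniform signs $s_{ij}$, define
$$\xi=\sum_{\text{selected }ij}s_{ij}\big(e_i+\operatorname{sgn}((Ga)_{ij})e_j\big).$$
The distribution of $\xi$ is symmetric. Hence, for every pair in $\mathcal E$,
$$\mathbb E\big[\mathrm{ReLU}(\xi_i+\xi_j)-\mathrm{ReLU}(\xi_i-\xi_j)\big]=\tfrac12\mathbb E\big[|\xi_i+\xi_j|-|\xi_i-\xi_j|\big].$$
This equals $\operatorname{sgn}((Ga)_{ij})$ for a selected pair. It vanishes for every other pair, since one of the two coordinates is then zero. Each group has six pairs, so
$$\mathbb E\,a^\top F(\xi)\ge\frac{\gamma^2}{15\sqrt k}\cdot\frac{\|Ga\|_1}6\ge\frac{\kappa\gamma^2\sqrt k}{90}.$$
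We always have $a^\top F(\xi)\le\gamma^2\|\xi\|_2\le\gamma^2\sqrt k$. Therefore
$$\Pr\Big(a^\top F(\xi)\ge\frac{\kappa\gamma^2\sqrt k}{180}\Big)\ge\frac\kappa{180}.\tag{6.1}$$

The set $H_t$ is defined by at most $m$ inequalities $h^\top p\le w$, each with $w\ge r\|h\|_2$. As a linear form in the signs, $h^\top\xi$ has coefficient norm at most $\sqrt2\|h\|_2$. Let $\Lambda=2\sqrt{\log(360m/\kappa)}$. By (F1),
$$\Pr(r\xi/\Lambda\notin H_t)\le me^{-\Lambda^2/4}=\kappa/360.$$
Comparing with (6.1), we find $p\in H_t$ with
$$a^\top F(p)\ge r':=\frac{\kappa\gamma^2\sqrt k}{180\Lambda}\,r.$$
Thus the support function of the closed convex set $H_{t+2}$ is at least $r'$ in every unit direction. Hence $H_{t+2}$ contains the centered ball of radius $r'$. Since $k=3n/8$ and $\Lambda=O(\sqrt{\log m})$, part (ii) follows by induction.

Regarding part (iii), a nonempty closed invariant set contains $z^*(0)=0$. Apply part (ii) with every $K_t$ equal to this set. The radii tend to infinity, so the set is unbounded. ∎

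**Remark 6.2 (Comparison with interval bound propagation).** The rate in Theorem 6.1(ii) is optimal up to a constant factor per layer when $20n^2\le m\le e^n$. Take $k=\lfloor\log_{10}(m/(2n))\rfloor$ in the proof of Theorem 4.1(ii). Inequality (4.1) does not require $\lambda<1$. Balls of $\|\cdot\|_R$ around the nominal trajectory can therefore be propagated with radii
$$r_{t+1}=\lambda r_t+O(\epsilon),\qquad\lambda=O\big(\gamma(n/\log m)^{1/4}\big),$$
where the constant in $O(\epsilon)$ depends on the network but not on $t$. For boxes, the corresponding bound is $\|W\|_\infty\le\gamma\sqrt n$.

## VII. Conclusion

Doubling the dimension of the embedded network of [1] extends its range on dense weights from gain $n^{-1/2}$ to gain $n^{-1/4}$. Any further polynomial increase in dimension gains only a factor $O((\log n)^{1/4})$, and constant gain requires exponential dimension.

The lower bounds are asymptotic, and we have not optimized their constants. They count facets, so they do not apply to ellipsoids or to zonotope methods such as [22]. Indeed, a Euclidean Lipschitz bound gives enclosures of diameter $O(\epsilon)$ for every network used in our lower bounds. One case remains open: input-dependent templates without global contraction are covered by Theorem 6.1 only for step size one.
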